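# How fast may an alternative oscillate? The exact cut-off frequency of a specification test bridging local and global smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li and Zhu (2017) averaged a local smoothing statistic over Gaussian projection directions and obtained a specification test with weights $(b^2+|x_i-x_j|^2)^{-1/2}$, where $b=1$. The test has root-$n$ power and is meant to remain sensitive to oscillating alternatives. We determine how much oscillation it tolerates. When the predictor has a convex support of diameter $D$, the worst-case power against departures of size $\delta_n$ falls from one to at most the significance level at the frequency
$$\frac1b\,\mathrm{AGM}\Big(1,\coth\frac{\pi D}{2b}\Big)\log(n\delta_n^2),$$
where AGM is the arithmetic–geometric mean. The constant does not depend on the dimension, the design density or the shape of the support. We also find the exact detection boundary over Sobolev balls, and follow it as $b\to0$ until it saturates.

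## 1 Introduction

A parametric regression model
$$Y=g(X,\theta)+\varepsilon,\qquad E(\varepsilon|X)=0,\qquad X\in R^p,\quad \theta\in\Theta\subset R^d,$$
should be checked before inference is based on it. Local smoothing tests, such as that of Zheng (1996), estimate the conditional mean of the residual with a vanishing bandwidth. Tests of this type can attain the minimax rate $n^{-2s/(4s+p)}$ against alternatives of smoothness $s>p/4$ (Guerre and Lavergne, 2002). Global smoothing tests, such as those of Bierens (1982) and Stute (1997), detect any fixed direction at the rate $n^{-1/2}$. Their power, however, is concentrated on few directions (Escanciano, 2009).

Lavergne and Patilea (2012) integrated Zheng's statistic over one-dimensional projections. Li and Zhu (2017) showed that a Gaussian kernel and Gaussian directions turn this integral into a global smoothing statistic in closed form. They argued that it keeps the sensitivity of local smoothing to oscillation, and supported this with a simulation at a single frequency. Up to which frequency does the test keep its power?

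The closest statistical results concern rates. Balasubramanian, Li and Yuan (2021) and Hagrass, Sriperumbudur and Li (2024) showed that fixed-kernel tests are suboptimal over classes defined by the kernel operator. Sang, Lin and Zhu (2026) did so for regression, assuming polynomially decaying eigenvalues, which excludes the present weight. Li and Yuan (2019) and Hagrass and Sriperumbudur (2026) obtained Sobolev rates for rescaled or regularized kernels.

On the analytic side, Widom (1964) found the eigenvalue decay, on an interval, of kernels with exponentially decaying spectrum. Alaifari, Pierce and Steinerberger (2016) and Lederman and Steinerberger (2016) proved bounds of the form $\|Tu\|\ge c_1\exp(-c_2\|u'\|/\|u\|)\|u\|$ for truncated Hilbert and Laplace transforms, without identifying the best $c_2$. Pegoraro (2026) used oscillating perturbations to study inverse bounds for kernel embeddings. These works make a cut-off of order $\log n$ plausible. To our knowledge, neither its sharpness nor its value was known.

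In this paper we prove an inequality of this form with the optimal exponent, on every convex body in every dimension, and derive the exact power threshold from it. The idea is to approximate each plane wave by a ridge function that is analytic in a strip. The worst direction for this approximation is that of a diameter, and an explicit alternative placed along a diameter shows that nothing is lost.

Section 2 describes the tests and the alternatives. Section 3 states the results, Section 4 evaluates them in two examples, and Section 5 discusses their limits. The conditions and proofs are in the Appendix.

## 2 Test statistic construction

### 2.1 Basic idea

Let $f$ be the density of $X$ and write $\|u\|^2=E|u(X)|^2$. The sample $\{(x_i,y_i)\}_{i=1}^n$ comes from
$$Y=g(X,\theta_0)+\ell(X)+\varepsilon, \tag{2.1}$$
where $\ell$ may depend on $n$. The null hypothesis corresponds to $\ell=0$.

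Put $\dot g=\partial g(\cdot,\theta_0)/\partial\theta$. We call $\ell$ *admissible* if $|\ell|\le1$ and $E\{\ell(X)\dot g(X)\}=0$. The second requirement is the normal equation for $\theta_0$, so it removes the part of a departure that refitting would absorb.

Fix an integer $s\ge1$, and let $\nabla^s\ell$ be the array of all $p^s$ weak derivatives of order $s$. The *frequency* of $\ell$ is
$$\mathrm{fr}(\ell)=\big(\|\nabla^s\ell\|/\|\ell\|\big)^{1/s}.$$
For a unit vector $\beta$, the frequency of $\cos(\omega\beta^\top x)$ is asymptotic to $\omega$ as $\omega\to\infty$.

### 2.2 Test construction

Let $\hat\theta_n$ be the least squares estimate and $\hat e_i$ the residuals. For the Gaussian kernel $K$ and a direction $\beta\sim N(0,\sigma^2I_p)$, Li and Zhu (2017, Lemma 2.2) found that
$$E\{h^{-1}K(\beta^\top x/h)\}=\{2\pi(h^2+\sigma^2|x|^2)\}^{-1/2}.$$
The resulting test depends only on $b=h/\sigma$, through
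$$T_n=\frac1{n-1}\sum_{i\ne j}\hat e_i\hat e_j\,w_b(x_i-x_j),\qquad w_b(x)=(b^2+|x|^2)^{-1/2}.$$
Their choice is $b=1$. A vanishing bandwidth with a fixed law of directions gives $b\to0$. We treat two cases: **$b>0$ is fixed, or $b=b_n\to0$ and $p\ge3$.**

The test rejects when $T_n>\hat c_n$, where $\hat c_n$ is the wild bootstrap quantile of order $1-\alpha$. The bootstrap refits the model to the responses $g(x_i,\hat\theta_n)+\hat e_iV_i$. The multipliers $V_i$ are i.i.d. and bounded, with mean zero and variance one.

The population counterpart of $T_n/n$ is
$$Q_b(\ell)=E\{\ell(X)\ell(X')w_b(X-X')\},$$
where $X'$ is an independent copy of $X$. Write $\mathcal Fu(\xi)=\int u(x)e^{i\xi^\top x}dx$ and $\hat\ell=\mathcal F(\ell f)$.

**Lemma 2.1.** *We have*
$$Q_b(\ell)=\int|\hat\ell(\xi)|^2\,|\xi|^{1-p}\gamma(b|\xi|)\,d\xi, \tag{2.2}$$
*where*
$$\gamma(t)=2(2\pi)^{-(p+1)/2}\int_0^\infty u^{-p}\exp\Big(-\frac{t^2u^2}2-\frac1{2u^2}\Big)du .$$
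*The function $\gamma$ is positive and decreasing, $\log\gamma(t)\sim-t$ as $t\to\infty$, and $\gamma(0)<\infty$ if $p\ge2$.*

## 3 Asymptotic properties

Conditions (a)–(c) of the Appendix are assumed unless stated otherwise. In particular, the support $\mathcal X$ of $X$ is convex with diameter $D$. Define
$$\kappa=\kappa(b,D)=\frac1b\,\mathrm{AGM}\Big(1,\coth\frac{\pi D}{2b}\Big).$$
Here $\mathrm{AGM}(x,y)$ is the common limit of the iteration $(x,y)\mapsto((x+y)/2,\sqrt{xy})$.

### 3.1 Asymptotics under the null hypothesis

**Theorem 3.1.** *Under the null hypothesis,*
$$T_n\overset d\to T_\infty=\sum_{j\ge1}\lambda_j(Z_j^2-1)+\mu_0,\qquad \mathbb P(T_n>\hat c_n)\to\alpha .$$
*The $Z_j$ are independent standard normal variables and $\mu_0$ is a constant. The $\lambda_j$ are nonnegative, square summable and not all zero.*

**Remark 1.** For $b=1$ this form of the limit is due to Li and Zhu (2017). It persists when $b_n\to0$ because $|x|^{-1}$ is locally square integrable for $p\ge3$.

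### 3.2 Power study

The first step reduces the power to the size of $Q_b$.

**Lemma 3.1.** *Let $\ell_n$ be admissible with $\|\ell_n\|\to0$. The power under (2.1) tends to one if $nQ_b(\ell_n)\to\infty$, and to $\alpha$ if $nQ_b(\ell_n)\to0$.*

The main result determines how small $Q_b$ can be at a given frequency.

**Theorem 3.2.** *Fix $b>0$ and $\eta\in(0,1)$. The following hold for all large $\omega$.*

1. *Every $\ell$ with $\|\ell\|=1$ and $\mathrm{fr}(\ell)\le\omega$ satisfies*
$$Q_b(\ell)\ge\exp\{-(1+\eta)\omega/\kappa\}.$$
2. *Some $\ell$ with $\|\ell\|=1$ and $\mathrm{fr}(\ell)\le\omega$ satisfies*
$$Q_b(\ell)\le\exp\{-(1-\eta)\omega/\kappa\}.$$
*It can be chosen orthogonal to $\dot g$ and bounded uniformly in $\omega$.*

Let $\Pi_n(\delta,\omega)$ be the infimum of the power over admissible $\ell$ with $\|\ell\|=\delta$ and $\mathrm{fr}(\ell)\le\omega$.

**Theorem 3.3.** *Fix $b>0$. Suppose $\delta_n\to0$ and $n\delta_n^2\to\infty$, and put $\omega_n^*=\kappa\log(n\delta_n^2)$. For every $\eta\in(0,1)$,*
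$$\Pi_n\big(\delta_n,(1-\eta)\omega_n^*\big)\to1,\qquad \limsup_n\Pi_n\big(\delta_n,(1+\eta)\omega_n^*\big)\le\alpha .$$

**Remark 2.** Two natural guesses for the constant are wrong.

The spectral weight in (2.2) falls to $1/(n\delta_n^2)$ at about the frequency $b^{-1}\log(n\delta_n^2)$. Since $\kappa>1/b$, the test detects departures beyond that point.

For $p=1$, one might instead take Widom's eigenvalues and give the $m$th eigenfunction the frequency $\pi m/D$. This overstates the cut-off. The least favourable alternatives are not sinusoids, and they put their mass where they oscillate most slowly.

Now fix $L>0$. The worst-case power at distance $\delta$ in the Sobolev ball $\{\|\nabla^s\ell\|\le L\}$ is $\Pi_n^L(\delta)=\Pi_n(\delta,(L/\delta)^{1/s})$.

**Theorem 3.4.** *Let $N_n=nb^{2s+p-1}$ and $\delta_n\to0$.*

1. *Suppose $N_n\to\infty$, which includes every fixed $b$. Put*
$$\rho_n=L\{\kappa(b,D)\log N_n\}^{-s}.$$
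*Then $\Pi_n^L(\delta_n)\to1$ if $\liminf\delta_n/\rho_n>1$, and $\limsup\Pi_n^L(\delta_n)\le\alpha$ if $\limsup\delta_n/\rho_n<1$.*
2. *Suppose $N_n=O(1)$, and put $\rho_n=n^{-s/(2s+p-1)}$. The same two conclusions hold if $\delta_n/\rho_n\to\infty$ and $\delta_n/\rho_n\to0$, respectively.*
3. *For fixed $b$, part 1 also holds when (c) is replaced by $X\sim N(0,I_p)$, with $\kappa(b,\infty)=1/b$.*

**Remark 3.** The Li–Zhu test therefore has the exact detection boundary
$$L\{\mathrm{AGM}(1,\coth(\pi D/2))\log n\}^{-s}.$$
Letting $b\to0$ improves this, but at best to the order $n^{-2s/(4s+2p-2)}$. That is the usual minimax rate for dimension $2p-2$, so the local smoothing rate is not recovered when $p\ge3$.

## 4 Numerical studies

We evaluate closed forms in two settings. No simulation is reported.

*Scenario 1: bounded support.* The factor $b\kappa$ measures the gain over the spectral guess of Remark 2.

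| $D/b$ | 0.1 | 0.25 | 0.5 | 1 | 2 |
|---|---|---|---|---|---|
| $b\kappa$ | 3.093 | 1.735 | 1.249 | 1.045 | 1.002 |

The gain is large when the support is small relative to $b$. Standardized predictors have $D\ge2$. For them the constant of the Li–Zhu test is within $0.2\%$ of one, in every dimension.

*Scenario 2: Gaussian design.* Take $b=1$, $X\sim N(0,I_p)$ and $\ell(x)=\cos(\omega\beta^\top x)$ with $|\beta|=1$. The measure in (2.2) is the law of $ZG$, where $Z\sim N(0,1)$ and $G\sim N(0,I_p)$ are independent. Put $U=1+2Z^2$. Integrating over $G$ and applying Laplace's method at $U=2\omega$ gives
$$Q_1(\ell)=\tfrac12E\big\{U^{-p/2}(e^{-\omega^2/U}+e^{-\omega^2})\big\}\sim\tfrac12e^{1/4}(2\omega)^{-p/2}e^{-\omega}.$$
The dimension thus lowers the cut-off for cosines by about $(p/2)\log\log(n\delta_n^2)$. This term is of lower order, but it matters at realistic sample sizes. The oscillating example of Li and Zhu has $\omega=1$, so it does not probe this decay.

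## 5 Discussions

The bridging test tolerates frequencies that grow logarithmically in $n$, with a sharp threshold that depends on the design only through its diameter. For fixed $b$, the proofs use only that the spectral density is integrable, positive and radially decreasing, with logarithm asymptotic to $-b|\xi|$. The fixed-$b$ results therefore hold for every weight $(b^2+|x|^2)^{-r}$ with $r>0$.

We have not treated nonconvex supports, growing dimension, or $b_n\to0$ with $p\le2$. In the last case the null variance diverges and another normalization is needed.

## Appendix

**Proof of Lemma 2.1.** We have
$$w_b(x)=\sqrt{2/\pi}\int_0^\infty e^{-u^2b^2/2}e^{-u^2|x|^2/2}du,$$
and $e^{-u^2|x|^2/2}$ is the characteristic function of $N(0,u^2I_p)$. Fubini's theorem and the substitution $u\mapsto|\xi|u$ give (2.2). The minimum of $t^2u^2/2+1/(2u^2)$ over $u$ is $t$, so Laplace's method gives $\log\gamma(t)\sim-t$. The other claims are immediate. ∎

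### Designed conditions

(a) The pairs $(x_i,\varepsilon_i)$ are i.i.d. with a law free of $n$. Further, $E(\varepsilon|X)=0$, and $E(\varepsilon^2|X)$ is bounded away from zero and infinity.

(b) $\Theta$ is compact and convex, with $\theta_0$ in its interior. The function $g(x,\cdot)$ is twice continuously differentiable. It and its first two derivatives are bounded by $A(x)$, where $EA^4(X)<\infty$. Also $\|g(\cdot,\theta)-g(\cdot,\theta_0)\|>0$ for $\theta\ne\theta_0$, and $H=E(\dot g\dot g^\top)$ is nonsingular.

(c) $\mathcal X$ is compact and convex with nonempty interior. On $\mathcal X$, the density $f$ is positive and of class $C^s$.

Below, $c$ and $C$ denote positive constants free of $n$, $\omega$ and $\ell$.

The first lemma uses the classical map from an ellipse to a strip, which Hale and Trefethen (2008) applied to quadrature.

**Lemma A.1.** *Let $a,R>0$. There are $\mu>0$ and an odd conformal map $\psi$ from the ellipse $\{\cos\phi:|\mathrm{Im}\,\phi|<\mu\}$ onto the strip $\{|\mathrm{Im}\,z|<a\}$ that maps $[-1,1]$ increasingly onto $[-R,R]$. The function $z(\phi)=\psi(\cos\phi)$ satisfies*
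$$\nu:=\max_{\phi\ \mathrm{real}}|z'(\phi)|=|z'(\pi/2)|,\qquad 2\mu\nu=1/\kappa(2a,2R).$$

*Proof.* Put $k=\tanh(\pi R/(2a))$. Let $\mathbf K$ and $\mathbf K'$ be the complete elliptic integrals of the first kind with moduli $k$ and $\sqrt{1-k^2}$. Set
$$\mu=\frac{\pi\mathbf K'}{2\mathbf K},\qquad \psi(\zeta)=\frac{2a}\pi\,\mathrm{artanh}\Big\{k\,\mathrm{sn}\Big(\frac{2\mathbf K}\pi\arcsin\zeta,\,k\Big)\Big\}.$$
The upper half of the ellipse is mapped conformally onto the rectangle $(-\mathbf K,\mathbf K)\times(0,\mathbf K')$, then onto the upper half-plane, and then onto $\{0<\mathrm{Im}\,z<a\}$. The major axis goes to $(-1/k,1/k)$ and then onto the real line. Reflection gives the required map, and $\psi(\pm1)=\pm R$.

For $0\le\phi\le\pi$ put $u=\mathbf K(1-2\phi/\pi)$. Then
$$z'(\phi)=-\frac{4ak\mathbf K}{\pi^2}\,\frac{\mathrm{cn}\,u}{\mathrm{dn}\,u}.$$
We have $|\mathrm{cn}\,u|\le\mathrm{dn}\,u$, with equality at $u=0$. Hence $\nu=4ak\mathbf K/\pi^2$. Gauss's formula $\mathbf K'=\pi/\{2\,\mathrm{AGM}(1,k)\}$ gives
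$$2\mu\nu=4ak\mathbf K'/\pi=2a/\mathrm{AGM}(1,1/k).\qquad∎$$

The next lemma would follow from Chebyshev's inequality if $\ell f$ were smooth on all of $R^p$. The difficulty is that $\ell$ may concentrate at the boundary of $\mathcal X$.

**Lemma A.2.** *For each $\tau>0$ there is $c>0$ such that, for all large $\omega$, the conditions $\|\ell\|=1$ and $\mathrm{fr}(\ell)\le\omega$ imply*
$$\int_{|\xi|\le(1+\tau)\omega}|\hat\ell(\xi)|^2d\xi\ge c .$$

*Proof.* Suppose the integrals tend to zero along some $\ell_j$ and $\omega_j\to\infty$. Put
$$v_j(x)=\omega_j^{-p/2}\ell_j(x/\omega_j),\qquad f_j(x)=f(x/\omega_j),\qquad \|u\|_j^2=\int|u|^2f_j .$$
Then $\|v_j\|_j=1$ and $\|\nabla^sv_j\|_j\le1$. The interpolation inequality on $\mathcal X$ gives $\|\nabla^iv_j\|_j\le C$ for $i\le s$. Choose positive $\epsilon_j\to0$ such that $\int_{|\xi|\le1+\tau}|\mathcal F(v_jf_j)|^2=o(\epsilon_j)$.

*Step 1: localization.* Take a real Schwartz function $\chi$ with $\int\chi^2=1$ and with $\mathcal F\chi$ supported in the unit ball. For $0<r<\min(1,\tau/2)$ and $y\in R^p$, define
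$$u_y(x)=r^{p/2}\chi(r(x-y))v_j(x),\qquad I_1(y)=\|\nabla^su_y\|_j^2,$$
$$I_2(y)=\big\|r|x-y|u_y\big\|_j^2+\sum_{i\le s}\|\nabla^iu_y\|_j^2,\qquad I_3(y)=\int_{|\xi|\le1+\tau/2}|\mathcal F(u_yf_j)|^2d\xi .$$
We have $\int\|u_y\|_j^2dy=1$. Leibniz's rule gives $\int I_1\le1+Cr$ and $\int I_2\le C$, with $C$ free of $r$. Plancherel's theorem in $y$ and the support of $\mathcal F\chi$ give $\int I_3=o(\epsilon_j)$. Hence, for large $j$, some $y_j$ satisfies $u_{y_j}\ne0$ and
$$I_1(y_j)+rI_2(y_j)+I_3(y_j)/\epsilon_j\le(1+C_0r)\|u_{y_j}\|_j^2, \tag{A.1}$$
where $C_0$ is free of $r$. Fix $r$ so small that $1+C_0r<(1+\tau/2)^{2s}$.

*Step 2: passage to the limit.* Translate $y_j$ to the origin and normalize $u_{y_j}$, calling the result $u_j$. By the bound on $I_2$, the probability measures $u_j^2f_j\,dx$ are tight.

Stein's extension operator for $\mathcal X$ is bounded on every Sobolev space $H^i$ (Stein, 1970, Chapter VI). After dilation, it extends the $u_j$ to a bounded sequence in $H^s(R^p)$. Along a subsequence, $u_j\to u$ weakly in $H^s$ and locally in $L^2$.

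By Blaschke selection, we may also assume that the supports of the $f_j$ converge locally to a closed convex set $\mathcal C$. As $f$ is uniformly continuous on $\mathcal X$, we may further assume that $f_j\to f_\infty1_{\mathcal C}$ almost everywhere, for a constant $f_\infty>0$.

Put $U=u1_{\mathcal C}$. Tightness gives $u_jf_j\to f_\infty U$ in $L^2(R^p)$. From (A.1),
$$U\ne0,\qquad \int_{\mathcal C}|\nabla^su|^2\le(1+C_0r)\int U^2,\qquad \mathcal FU=0\ \text{ on }\{|\xi|\le1+\tau/2\}. \tag{A.2}$$

*Step 3: contradiction.* Write $\mathcal C=\mathcal L\oplus\mathcal C_0$, where $\mathcal L$ is a linear subspace and $\mathcal C_0\subset\mathcal L^\perp$ contains no line. In suitable linear coordinates on $\mathcal L^\perp$, every coordinate is bounded below on $\mathcal C_0$.

By the uniqueness theorem for Hardy spaces, an $L^2$ function on a half-line is zero if its Fourier transform vanishes on an interval. Apply this to one coordinate at a time. It follows that $\mathcal FU(\xi)=0$ for almost every $\xi$ whose projection on $\mathcal L$ has norm below $1+\tau/2$.

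If $\mathcal L=\{0\}$, then $U=0$. Otherwise, derivatives along $\mathcal L$ commute with $1_{\mathcal C}$, and Plancherel's theorem gives
$$\int_{\mathcal C}|\nabla^su|^2\ge(1+\tau/2)^{2s}\int U^2 .$$
Both cases contradict (A.2). ∎

**Lemma A.3.** *Let $p\ge3$, $0<\tau<1/2$, $b\to0$ and $\omega\to\infty$. Eventually there is an $\ell$ orthogonal to $\dot g$, with $\|\ell\|=1$, $\mathrm{fr}(\ell)\le\omega$ and $|\ell|\le C\omega^{1/4}$, such that*
$$Q_b(\ell)\le C\omega^{1-p}\gamma((1-2\tau)b\omega).$$

*Proof.* Write $x=(x_1,x')$, and translate so that $\mathcal X$ contains a cube $[-R,R]^p$. Put $M=\lceil b\omega\rceil+s+p$, so that $M=o(\omega)$. Let $G_M$ be the density of a sum of $M$ independent uniform variables on $[-R/M,R/M]$. Then
$$\mathcal FG_M(\lambda)=\Big\{\frac{\sin(R\lambda/M)}{R\lambda/M}\Big\}^M .$$
Plancherel's theorem and Laplace's method give $\|G_M^{(i)}\|_{L^2}\le CM^{i/2}\|G_M\|_{L^2}$ for $i\le s$. Consequently $\sup G_M\le CM^{1/4}\|G_M\|_{L^2}$. Also $\|G_M\|^2_{L^2}\ge1/(2R)$.

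Fix $d+1$ nonzero smooth functions with disjoint supports in $(-R,R)^{p-1}$. Let $\chi$ be a combination of them with a unit coefficient vector, and set
$$\ell(x)=G_M(x_1)\cos\{(1-\tau)\omega x_1\}\,\chi(x')/f(x).$$
Orthogonality to $\dot g$ imposes $d$ linear equations, so the coefficients can be chosen to satisfy it.

One integration by parts gives $\|\ell\|^2\sim\frac12\int G_M^2\chi^2/f$. The same argument with Leibniz's rule gives $\mathrm{fr}(\ell)\sim(1-\tau)\omega$. Normalize $\ell$. Then $|\ell|\le CM^{1/4}$, and
$$|\hat\ell(\xi)|\le C\{M/(R\tau\omega)\}^M\qquad\text{for }|\xi|\le(1-2\tau)\omega .$$
Splitting (2.2) at this radius gives
$$Q_b(\ell)\le C\omega^{1-p}\gamma((1-2\tau)b\omega)+C\omega\{M/(R\tau\omega)\}^{2M}.$$
Since $M\ge p$ and $M/\omega\to0$, the last term is at most $C\omega^{1-p}e^{-2M}\le C\omega^{1-p}\gamma(b\omega)$. ∎

### Proofs of the theorems

**Proofs of Theorem 3.1 and Lemma 3.1.** From (c) we use only that $f$ is bounded, so the Gaussian design is covered too.

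In both cases for $b$, we have $\sup_xEw_b^2(x-X)\le C$. If $b_n\to0$, then $w_{b_n}(X-X')\to w_0(X-X')$ in mean square. Let $Wu(x)=E\{w_b(x-X)u(X)\}$, and abbreviate $\ell=\ell_n$ and $Q=Q_b(\ell)$. The operator $W$ is positive and $|Wu|\le C\|u\|$. Hence $\|W\ell\|^2\le CQ$.

With $w_{ij}=w_b(x_i-x_j)$, put
$$B(u,v)=\frac1{n-1}\sum_{i\ne j}u_iv_jw_{ij},\qquad S_n(u)=\frac1{\sqrt n}\sum_i\varepsilon_iu(x_i).$$
The sum $n^{-1/2}\sum_i\ell(x_i)\dot g(x_i)$ is centred, and its variance tends to zero. The usual least squares expansion under (a) and (b) therefore gives
$$\sqrt n(\hat\theta_n-\theta_0)=H^{-1}S_n(\dot g)+o_p(1).$$

Write $\hat e_i=e_i-\dot g(x_i)^\top(\hat\theta_n-\theta_0)-r_i$, where $e_i=\varepsilon_i+\ell(x_i)$ and $|r_i|\le CA(x_i)|\hat\theta_n-\theta_0|^2$. Then
$$|B(e,r)|\le O_p(1)\,\frac1n\sum_jA(x_j)\Big|\frac1{n-1}\sum_{i\ne j}e_iw_{ij}\Big|=O_p(n^{-1/2}+\|\ell\|).$$
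The other terms of $T_n=B(\hat e,\hat e)$ that contain $r$ are $O_p(n^{-1/2})$.

Hoeffding's variance formula gives the following bounds.

- $B(\varepsilon,\ell)$ and $B(\ell,\ell)$ have means $0$ and $nQ$, and variances $O(nQ+\|\ell\|^2)$.
- $n^{-1/2}B(\dot g,\ell)$ has mean $O(\sqrt{nQ})$ and variance $O(\|\ell\|^2+n^{-1})$.
- $n^{-1/2}B(\dot g,\varepsilon)=S_n(W\dot g)+o_p(1)$.
- $n^{-1}B(\dot g,\dot g^\top)=\Gamma+o_p(1)$, where $\Gamma=E\{\dot g(W\dot g)^\top\}$.

Therefore
$$T_n=\Psi_n(\varepsilon)+nQ+O_p(\sqrt{nQ})+o_p(1), \tag{A.3}$$
where
$$\Psi_n(\varepsilon)=B(\varepsilon,\varepsilon)-2S_n(W\dot g)^\top H^{-1}S_n(\dot g)+S_n(\dot g)^\top H^{-1}\Gamma H^{-1}S_n(\dot g).$$

If $b_n\to0$, we may replace $w_{b_n}$ by $w_0$ in $\Psi_n$ at a cost of $o_p(1)$. The diagonal terms of $\Psi_n$ converge to a constant $\mu_0$. The rest is, up to $o_p(1)$, $n$ times a degenerate U-statistic with square integrable kernel $\varepsilon\varepsilon'\tilde w(x,x')$. Here $\tilde w$ is the kernel of $(I-\mathcal P)W(I-\mathcal P)$, and $\mathcal P$ projects onto the span of the components of $\dot g$.

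The limit theorem for degenerate U-statistics (Serfling, 1980, Section 5.5.2) gives $\Psi_n(\varepsilon)\overset d\to T_\infty$, where the $\lambda_j$ are the eigenvalues of the U-statistic kernel. By (2.2), $W$ is strictly positive, so the $\lambda_j$ are nonnegative and not all zero. Thus $T_\infty$ has a continuous law supported on an interval, and its $(1-\alpha)$-quantile is unique.

The same Taylor expansion shows that the bootstrap statistic equals $\Psi_n(\hat eV)+o_p(1)$. Since $|\hat e_i-\varepsilon_i|\le|\ell(x_i)|+A(x_i)|\hat\theta_n-\theta_0|$, we have
$$n^{-2}\sum_{i\ne j}(\hat e_i\hat e_j-\varepsilon_i\varepsilon_j)^2w_{ij}^2+n^{-1}\sum_i(\hat e_i-\varepsilon_i)^2\{1+A^2(x_i)\}=o_p(1).$$
Taking second moments over the multipliers gives $\Psi_n(\hat eV)=\Psi_n(\varepsilon V)+o_p(1)$.

The diagonal of $\Psi_n(\varepsilon V)$ again tends to $\mu_0$. As in Dehling and Mikosch (1994), truncate the eigenfunction expansion of the remaining kernel at $J$ terms. The conditional multiplier central limit theorem applies to these terms, and the tail has mean square $O(\sum_{j>J}\lambda_j^2)$. Hence the bootstrap law converges in probability to the law of $T_\infty$, and $\hat c_n$ converges to its quantile. Both results now follow from (A.3). ∎

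**Proof of Theorem 3.2, part 1.** Fix $\tau\in(0,1)$ and $a>a'>b/2$, and apply Lemma A.1 with $R=D/2$. Let $\|\ell\|=1$, $\mathrm{fr}(\ell)\le\omega$ and $Q=Q_b(\ell)$.

*Step 1: a pointwise bound.* By (2.2), the integral of $|\hat\ell|^2$ over the unit ball around $\xi$ is at most $CQe^{2a'|\xi|}$. Each derivative of $\hat\ell$ is bounded uniformly in $\ell$, because $\mathcal X$ is bounded. The Gagliardo–Nirenberg inequality on that ball, with sufficiently many derivatives, gives
$$|\hat\ell(\xi)|\le CQ^{(1-\tau)/2}e^{a'|\xi|}. \tag{A.4}$$

*Step 2: analytic ridge functions.* Fix a unit vector $\beta$. Choose $t_0$ so that $t=\beta^\top X-t_0$ lies in $[-R,R]$. Let $\mathsf T_j$ be the Chebyshev polynomials, and put
$$u_j(z)=\mathsf T_j(\psi^{-1}(z))\,e^{-z^2}.$$
Since $\mathsf T_j(\cos\phi)=\cos j\phi$, we have $|u_j|\le1$ on $[-R,R]$ and $|u_j(z)|\le Ce^{j\mu-(\mathrm{Re}\,z)^2}$ on the strip. A contour shift gives $|\mathcal Fu_j(\lambda)|\le Ce^{j\mu-a|\lambda|}$. By Fourier inversion and (A.4) along the line spanned by $\beta$,
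$$|E\{\ell(X)u_j(t)\}|\le\min\{1,\ Ce^{j\mu}Q^{(1-\tau)/2}\}. \tag{A.5}$$

*Step 3: expansion of a plane wave.* Expand the even periodic function $\exp\{i\lambda z(\phi)+z(\phi)^2\}$ as $\sum_{j\ge0}c_j\cos j\phi$. This means that
$$e^{i\lambda t}=\sum_{j\ge0}c_ju_j(t)\quad\text{on }[-R,R],\qquad |c_j|\le C .$$
Choose $y\in(0,\mu)$ such that $|z'(\phi)|\le(1+\tau)\nu$ for $|\mathrm{Im}\,\phi|\le y$. In that region $|\mathrm{Im}\,z(\phi)|\le(1+\tau)\nu y$. Shifting the integral that defines $c_j$ gives
$$|c_j|\le C\exp[y\{(1+\tau)\nu|\lambda|-j\}].$$
Split the series at $m=\lceil(1+\tau)^3\nu\omega\rceil$ and use (A.5). Uniformly in $\beta$ and in $|\lambda|\le(1+\tau)\omega$,
$$|\hat\ell(\lambda\beta)|\le Ce^{m\mu}Q^{(1-\tau)/2}+Ce^{-y\tau\nu\omega}.$$

By Lemma A.2, the left side is at least $c\omega^{-p/2}$ for some such $\lambda\beta$. Hence, uniformly in $\ell$,
$$-\log Q\le\frac{(1+\tau)^3}{1-\tau}\,2\mu\nu\,\omega+O(\log\omega).$$
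Now $2\mu\nu=1/\kappa(2a,D)$, and $\kappa$ is continuous. Taking $\tau$ small and $a$ close to $b/2$ completes the proof. ∎

**Proof of Theorem 3.2, part 2.** Fix $\tau\in(0,1)$ and $R<D/2$, and apply Lemma A.1 with $a=b/2$. Shrinking a diameter towards an interior point gives a segment of length $2R$ in the interior of $\mathcal X$. After a rigid motion this segment is $[-R,R]\times\{0\}$.

Let $\chi\ne0$ be a smooth function on $R^{p-1}$ with $[-R,R]\times\operatorname{supp}\chi\subset\mathcal X$, and take $\chi=1$ if $p=1$. Put $\vartheta=\arccos\circ\,\psi^{-1}$ on $[-R,R]$. For an integer $M>s$ define
$$F(x)=\frac{(R^2-x_1^2)_+^M\,\chi(x')}{f(x)},\qquad \ell_m(x)=F(x)\sin\{m\vartheta(x_1)\},$$
with $\ell_m=0$ for $|x_1|>R$.

*Step 1: the size of $Q_b$.* Put $J(\phi)=-\{R^2-z(\phi)^2\}^Mz'(\phi)$. This function is odd, $2\pi$-periodic and holomorphic for $|\mathrm{Im}\,\phi|<\mu$. The substitution $x_1=z(\phi)$ gives
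$$\hat\ell_m(\xi)=\frac{\mathcal F\chi(\xi')}{2i}\int_{-\pi}^{\pi}e^{im\phi}J(\phi)e^{i\xi_1z(\phi)}d\phi .$$
Move the contour to $\mathrm{Im}\,\phi=(1-\tau)\mu$. On it, $|\mathrm{Im}\,z(\phi)|\le a''$ for some $a''<b/2$. Thus $|\hat\ell_m(\xi)|\le Ce^{-(1-\tau)m\mu+a''|\xi|}$, and (2.2) yields
$$Q_b(\ell_m)\le Ce^{-2(1-\tau)m\mu}. \tag{A.6}$$

*Step 2: the frequency.* For $i\ge1$ we have $|\vartheta^{(i)}(t)|\le C(R^2-t^2)^{1/2-i}$. Hence $\ell_m\in C^s$, and uniformly in $x$,
$$\partial_1^s\ell_m=F\,(m\vartheta')^s\sin(m\vartheta+s\pi/2)+O(m^{s-1}).$$
All other derivatives of order $s$ are $O(m^{s-1})$. As $M\to\infty$, the weight $F^2f$ concentrates at $x_1=0$, where $|\vartheta'|=1/\nu$. We can therefore fix $M$ so that
$$\|F\,(\vartheta')^s\|<\{(1+\tau)/\nu\}^s\|F\| .$$

*Step 3: orthogonality.* Let $m=\lfloor\nu\omega/(1+\tau)\rfloor$ and $m_i=m+i\lfloor\sqrt m\rfloor$ for $0\le i\le d$. Choose a unit vector $(c_0,\dots,c_d)$ such that $\ell=\sum_ic_i\ell_{m_i}$ is orthogonal to $\dot g$. By the Riemann–Lebesgue lemma in the variable $\vartheta$, uniformly over unit vectors,
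$$\|\ell\|^2\to\tfrac12\|F\|^2,\qquad m^{-2s}\|\nabla^s\ell\|^2\to\tfrac12\|F\,(\vartheta')^s\|^2 .$$
So $\mathrm{fr}(\ell)\le\omega$ for large $\omega$, and $\ell/\|\ell\|$ is uniformly bounded. Since $Q_b^{1/2}$ is a norm, (A.6) gives
$$Q_b(\ell/\|\ell\|)\le C\exp\Big\{-\frac{1-\tau}{1+\tau}\cdot\frac{\omega}{\kappa(b,2R)}\Big\}.$$
Take $\tau$ small and $R$ close to $D/2$. ∎

**Proof of Theorem 3.3.** Suppose $\|\ell_n\|=\delta_n$ and $\mathrm{fr}(\ell_n)\le(1-\eta)\omega_n^*$. Part 1 of Theorem 3.2 gives $nQ_b(\ell_n)\ge(n\delta_n^2)^{\eta^2}\to\infty$. Apply Lemma 3.1 to a sequence that nearly attains the infimum.

For the second claim, choose $\eta'\in(0,1)$ with $(1-\eta')(1+\eta)>1$. Take the function of part 2 for $\eta'$ and $\omega=(1+\eta)\omega_n^*$, and multiply it by $\delta_n$. The result is eventually admissible and has $nQ_b\to0$. Lemma 3.1 applies again. ∎

**Proof of Theorem 3.4.** Put $\omega=(L/\delta_n)^{1/s}$, which tends to infinity.

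*Fixed $b$.* If $\liminf\delta_n/\rho_n>1$, then $\log(n\delta_n^2)\sim\log N_n\sim\log n$, and Theorem 3.3 applies. If $\limsup\delta_n/\rho_n<1$, then eventually $\omega\ge(1+\eta)\kappa\log n$ for some $\eta>0$. Take the function of Theorem 3.2, part 2, at the frequency $(1+\eta)\kappa\log n$ and with $\eta'$ as above. After multiplication by $\delta_n$ it is eventually admissible and has $nQ_b\to0$.

*Vanishing $b$.* Put $q=2s+p-1$ and $t=b\omega$. Consider admissible $\ell$ with $\|\ell\|=\delta_n$ and $\|\nabla^s\ell\|\le L$. Lemma A.2 and (2.2) bound $Q_b$ from below on this class. The function of Lemma A.3, multiplied by $\delta_n$, eventually belongs to the class because $\delta_n\omega^{1/4}\to0$. Hence, for each small $\tau>0$,
$$c\,n\omega^{-q}\gamma((1+\tau)t)\le\inf_\ell nQ_b(\ell)\le C\,n\omega^{-q}\gamma((1-2\tau)t). \tag{A.7}$$
Here $n\omega^{-q}=N_nt^{-q}$, so both bounds decrease in $t$.

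Suppose $N_n\to\infty$ and fix $\eta\in(0,1)$. For small $\tau$, the left side of (A.7) diverges when $t\le(1-\eta)\log N_n$. The right side tends to zero when $t\ge(1+\eta)\log N_n$. Since $b\kappa(b,D)\to1$, Lemma 3.1 gives part 1.

Suppose $N_n=O(1)$. If $\delta_n/\rho_n\to\infty$, then $n\omega^{-q}\to\infty$ and $t\to0$, so the left side diverges. If $\delta_n/\rho_n\to0$, the right side tends to zero because $\gamma$ is bounded. This gives part 2.

*Gaussian design: undetected alternatives.* The function $\ell=\cos(\lambda x_1)$ satisfies $|\hat\ell(\xi)|\le e^{-(|\xi|-\lambda)^2/2}$. Hence $Q_b(\ell)\le e^{-(1+o(1))b\lambda}$ as $\lambda\to\infty$.

Some combination of the cosines with frequencies $\lambda+i\sqrt\lambda$, $0\le i\le d$, has a unit coefficient vector and is orthogonal to $\dot g$. It is bounded, its squared norm tends to $1/2$, and its frequency is asymptotic to $\lambda$. Take $\lambda=(1+\eta)b^{-1}\log n$ with small $\eta>0$, and rescale to norm $\delta_n$. Then $nQ_b\to0$, which proves the second conclusion.

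*Gaussian design: detection.* Divide the departure by $\delta_n$, so that $\|\ell\|=1$, $|\ell|\le\omega^s/L$ and $\|\nabla^s\ell\|\le\omega^s$. Let $\pi_k$ be the squared norm of the Hermite component of $\ell$ of degree $k$. Then
$$\sum_k(k-s)_+^s\pi_k\le\sum_kk(k-1)\cdots(k-s+1)\pi_k=\|\nabla^s\ell\|^2\le\omega^{2s}.$$
Jensen's inequality gives $\|\nabla\ell\|^2=\sum_kk\pi_k\le\omega^2+s$.

Put $v=\ell\sqrt f$, so that $\int v^2=1$. Integration by parts gives $\int|\nabla v|^2\le\|\nabla\ell\|^2+p/2$. By Chebyshev's inequality, for each $\tau>0$ and large $\omega$,
$$\int_{|\xi|\le(1+\tau)\omega}|\mathcal Fv|^2d\xi\ge c. \tag{A.8}$$

To pass from $v$ to $\ell f$, use the trigonometric polynomial
$$P_\omega(x)=\sum_{0\le j\le\log^3\omega}\frac1{j!}\Big\{\frac{\omega^2}4\sum_{i=1}^p\sin^2(x_i/\omega)\Big\}^j .$$
Its frequencies have norm $o(1)$, and the absolute values of its coefficients sum to $e^{o(\omega)}$. The function $P_\omega e^{-|x|^2/4}$ lies in $[0,1]$ and tends to one uniformly on $\{|x|\le\log\omega\}$. The integral of $v^2$ outside this ball is at most $C\omega^{2s}\mathbb P(|X|>\log\omega)$, which tends to zero. Thus $(2\pi)^{p/4}P_\omega\ell f-v\to0$ in $L^2(R^p)$.

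Multiplication by $P_\omega$ replaces $\hat\ell$ by a combination of its translates. So (A.8) and the triangle inequality give
$$\int_{|\xi|\le(1+\tau)\omega+1}|\hat\ell|^2d\xi\ge e^{-o(\omega)} .$$
By (2.2), $Q_b(\ell)\ge e^{-(1+2\tau)b\omega}$ for large $\omega$. If $\liminf\delta_n/\rho_n>1$, then eventually $b\omega\le(1-\eta)\log n$ for some $\eta>0$. For small $\tau$ it follows that $n\delta_n^2Q_b(\ell)\to\infty$, and Lemma 3.1 completes part 3. ∎
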